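# Differentially Private Sparse Estimation with Heavy Tails: Near-Optimal Rates in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a sparse mean is a basic step in high-dimensional learning, and the data involved are often both sensitive and heavy-tailed. For an $s$-sparse mean and bounded covariance, a Differentially Private (DP) estimator can reach squared error $\tilde O(s/(n\epsilon))$ in exponential time. The best known polynomial-time bound is $\tilde O(s^{3/2}/(n\epsilon))$. We close this gap with an $(\epsilon,\delta)$-DP algorithm that has error $\tilde O(s/(n\epsilon))$, runs in time $O(nd)$, and does not need to know $s$. It truncates and perturbs the coordinates in random order, and charges each record only for the coordinates that pass a threshold. More generally, if the second moment matrix has diagonal at most $1$ and operator norm at most $\kappa$, the optimal error is $\tilde\Theta(s\sqrt{\min\{\kappa,s\}}/(n\epsilon))$ whenever this beats the zero estimator, and our algorithm attains it. For constant $\kappa$ and Rényi DP with constant parameters, it matches the non-private Gaussian rate $s\log(ed/s)/n$ up to a constant. We also obtain near-optimal rates under higher moments and for heavy-tailed sparse linear regression.

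## 1 Introduction

Sparsity makes learning possible when the dimension $d$ is much larger than the sample size $n$. A mean with $s$ nonzero entries can be estimated with squared error of order $s\log(d)/n$. Finite variance is enough for this: one estimates each coordinate robustly and discards the small estimates. The same operation, applied to gradients, underlies sparse regression and sparse Expectation Maximization (EM).

In genomics, medicine and finance, the estimate must also protect the individuals in the sample, and the standard requirement is Differential Privacy (DP) [8]. Heavy tails make this harder, because a single record can move an average arbitrarily far. In their work on private gradient EM, Wang et al. [25] handle the difficulty one coordinate at a time. They truncate at the scale $\sqrt{n\epsilon}$, which balances bias against privacy noise, and obtain squared error $\tilde O(1/(n\epsilon))$ for one coordinate. They then use this estimator inside a contracting iteration on fresh batches.

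When $s$ coordinates share the privacy budget, this approach gives $\tilde O(s^{3/2}/(n\epsilon))$. Hu et al. [16] proved that bound and left a gap of $\sqrt s$ to their lower bound. Under bounded covariance, the smaller rate $\tilde O(s/(n\epsilon))$ is attainable in exponential time [14]. There is reason to suspect a computational obstacle, since efficient outlier-robust sparse estimation is believed to need about $s^2$ samples [2]. To our knowledge it has been open **whether an efficient DP algorithm can estimate a heavy-tailed sparse mean with error linear in the sparsity.**

We show that it can. Our contributions are as follows.

- We give an $O(nd)$-time $(\epsilon,\delta)$-DP algorithm whose expected squared error is
$$O\Big(\frac{s\log(ed/s)\log(1/\delta)}{n\epsilon}\Big)$$
whenever $\mathbb Exx^\top\preceq I$. On average, each of the $s$ unknown coordinates is therefore estimated at the one-dimensional rate of [25], up to logarithms. The bound follows from an oracle inequality that holds for every mean.
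- We determine, up to logarithms, how the optimal error depends on correlations between coordinates. We do the same under bounded $k$-th moments for every $k>2$.
- We extend the method to contracting iterations such as gradient descent and gradient EM. For well-conditioned heavy-tailed sparse regression this gives the near-optimal error $\tilde O(s/(n\epsilon))$.

## 2 Related Work

Without sparsity, private heavy-tailed mean estimation is well understood [1, 15, 19, 24]. The optimal squared error under bounded covariance is $\tilde\Theta(d/(n\epsilon))$. Coordinate-wise moment assumptions are studied in [18, 25, 26].

For sparse means with light tails, Cai et al. [3] select coordinates by repeated noisy maximization, and Zhang and Zhang [27] apply this to EM. A recent paper [28] obtains a privacy cost linear in $s$ under pure DP for isotropic Gaussians. None of these covers finite-variance data. The closest results are those of Hu et al. [16] and Georgiev and Hopkins [14], which we compare with ours at the end of Section 4.

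Several of our tools have earlier forms. Kaplan et al. [20] remove a record after it has contributed enough to above-threshold answers. Cohen and Lyu [5] develop the general principle of paying only for outputs in a target set. Feldman and Zrnic [11] give each record a budget for its squared contributions, but charge it for every query. Our privacy lemma combines squared individual charges with payment on above-threshold answers only. Deriving accuracy from average leave-one-out stability is an idea of Feldman and Steinke [10]. Controlling partial sums by a random order goes back to Garsia [13], and we need a version with adaptively chosen coefficients.

## 3 Preliminaries

We observe i.i.d. copies $x_1,\dots,x_n$ of $x\in\mathbb R^d$ with mean $\mu$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_0$ for the number of nonzero entries of $u$. The letters $C$ and $c_0$ denote positive absolute constants, and a subscript $k$ allows dependence on $k$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/e$.

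**Assumption 1.** For known $\tau>0$ and $\kappa\ge1$, we have $\mathbb Ex_j^2\le\tau$ for every coordinate $j$, and $\mathbb Exx^\top\preceq\kappa\tau I$.

The case $\kappa=d$ is the coordinate-wise assumption of [16, 25]. As in those papers, the moments are uncentered. Section 5.1 treats bounded covariance with an unknown location.

**Definition 1 (Differential Privacy [8]).** An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,Q$ on any two datasets differing in one record satisfy $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$.

**Definition 2 (Rényi DP [22]).** It is $(r,\rho)$-Rényi DP if all such pairs satisfy $\frac1{r-1}\log\mathbb E_Q(dP/dQ)^r\le\rho$.

**Definition 3 (Truncation).** A function $\psi$ is a truncation at scale $L$ if, with $\bar\psi(z)=z-\psi(z)$,
$$|\psi(z)|\le\min\{|z|,L\},\qquad |\bar\psi(z)|\le\min\Big\{|z|,\ \frac{z^2}{2L},\ \frac{4|z||\psi(z)|}{3L}\Big\}.\tag{1}$$

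One example is $\psi(z)=L\phi(z/L)$, where $\phi(t)=t-t^3/6$ on $[-\sqrt2,\sqrt2]$ and $\phi$ is extended continuously by constants. This is the function of Catoni and Giulini [4] used in [25]. Clipping to $[-L,L]$ is another example. We will not need the additional smoothing step of [25].

## 4 Main Method

### 4.1 Main Difficulty

Suppose that $s\le4L^2$, that $x=2L\mathbf e_j$ with probability $1/(4L^2)$ for each of $s$ coordinates $j$, and that $x=0$ otherwise. Then $\mathbb Exx^\top\preceq I$, and truncation at scale $L$ biases each of these coordinates by at least $1/(4L)$. Standard composition over $s$ releases calls for noise of order $L\sqrt s/(n\epsilon)$ in each. The total squared error is of order
$$\frac s{L^2}+\frac{s^2L^2}{n^2\epsilon^2}\ \ge\ \frac{2s^{3/2}}{n\epsilon}.$$
No choice of $L$ removes the extra $\sqrt s$.

Composition pays for a record that has size $L$ on all $s$ coordinates, and such records are rare. If the support were known, we could clip each record's norm on the support. We cannot clip the full norm instead, since it may be of order $\sqrt d$. The clipping must therefore take place while the support is being discovered.

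This creates two problems. Rejected coordinates also leak information, and there are nearly $d$ of them. In addition, clipping a record biases later coordinates, which can cause false selections and then more clipping.

### 4.2 Our Method

The estimator has three ingredients.

**Truncating and Perturbing.** Each coordinate is estimated by a noisy truncated mean, with $L$ of order $\sqrt{n\epsilon\tau}$ up to logarithms when $\kappa=1$, as in [25]. The estimate is released only if its magnitude exceeds a threshold. We call this a *hit*.

**Charging and Retiring.** At a hit, each record is charged the square of its own truncated entry. A record whose total charge exceeds a budget is retired.

**Randomizing the Order.** The coordinates are visited in random order, in two passes that each cover half of them. Many coordinates are then always unvisited, so the bias from retired records cannot concentrate on the next one.

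The algorithm estimates $\theta=c+\mu$ for a public offset $c$, which is zero for mean estimation. Given $s_0\in[1,d]$, $a\in(0,1]$ and a privacy parameter $\Gamma\ge\sqrt\kappa$, set
$$\ell=\log\frac{ed}{s_0},\quad L=\sqrt{\frac{n\tau}{\Gamma\ell}},\quad R=\sqrt\kappa L,\quad b=\frac{64L\Gamma}n,\quad \lambda=\frac{640\,\tau}{aL}=\frac{640}a\sqrt{\frac{\tau\Gamma\ell}n}.\tag{2}$$

---

**Algorithm 1: Private Thresholding with Retirement**

**Input:** records $x_1,\dots,x_n$, offset $c$, truncation $\psi$ at scale $L$, parameters $R,b,\lambda$.

1. Order the coordinates uniformly at random. Give the first $\lceil d/2\rceil$ to pass 1 and the rest to pass 2.
2. Assign each record to one pass by a fair coin, and set its charge to $q_i=0$.
3. In each pass, for each of its coordinates $j$ in order:
   - Let $m_j=\frac2n\sum_i\psi(x_{ij})$, summing over the records of this pass with $q_i\le R^2$.
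   - Let $y_j=c_j+m_j+Z_j$, where $Z_j$ is fresh Laplace noise of scale $b$.
   - If $|y_j|>\lambda$, set $\hat\theta_j=y_j$ and add $\psi(x_{ij})^2$ to $q_i$ for every record of this pass. Otherwise set $\hat\theta_j=0$.
4. Return $\hat\theta$.

---

The algorithm uses $O(nd)$ arithmetic operations. All proofs are in Appendix B.

**Theorem 1 (Privacy).** On arbitrary inputs, Algorithm 1 with parameters (2) is

1. $(\epsilon,\delta)$-DP if $\Gamma=\big(\log\frac1\delta+\sqrt{\kappa\log\frac1\delta}\big)/\epsilon$;
2. $(r,\rho)$-Rényi DP if $r\ge2$, $\rho\le1$ and $\Gamma=r+\sqrt{r\kappa/\rho}$.

**Theorem 2 (Accuracy).** Under Assumption 1, Algorithm 1 with parameters (2) satisfies, for every $u\in\mathbb R^d$,
$$\big(\mathbb E\|\hat\theta-u\|^2\big)^{1/2}\le(1+a)\Big(\|\theta-u\|+\lambda\sqrt{\|u\|_0+s_0}\Big).\tag{3}$$
Consequently,
$$\mathbb E\|\hat\theta-\theta\|^2\le13\Big(s_0\lambda^2+\sum_{j=1}^d\min\{\theta_j^2,\lambda^2\}\Big).\tag{4}$$

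Inequality (4) is a private, heavy-tailed form of the oracle inequality of Donoho and Johnstone [7]. With $s_0=1$ it requires no knowledge of the sparsity. We next specialize to sparse means, and write $\hat\mu$ for the output when $c=0$.

**Theorem 3 (Sparse means).** Suppose that Assumption 1 holds and $\|\mu\|_0\le s$. Let $K=\min\{\kappa,s\}$. There is an $O(nd)$-time $(\epsilon,\delta)$-DP algorithm such that, with probability at least $0.9$,
$$\|\hat\mu-\mu\|^2\le\frac{C\tau s\log(ed)}{n\epsilon}\Big(\log\frac1\delta+\sqrt{K\log\frac1\delta}\Big).$$
If $\kappa\le s$, the bound also holds in expectation, and with $\log(ed/s)$ in place of $\log(ed)$.

For the remaining results, define
$$\Psi=\frac{s\log(ed/s)\log(1/\delta)}{n\epsilon}.$$

**Theorem 4 (Higher moments).** Let $k>2$. Suppose that $\mathbb E|\langle w,x\rangle|^k\le1$ for all unit vectors $w$, and that $\|\mu\|_0\le s$. There is an $O(nd)$-time $(\epsilon,\delta)$-DP algorithm such that, with probability at least $0.9$,
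$$\|\hat\mu-\mu\|^2\le C_k\Big(\frac{s\log(ed/s)}n+\Psi^{2-2/k}\Big).$$

**Theorem 5 (Lower bounds).** Let $\delta\le\epsilon/\sqrt s$. For every $(\epsilon,\delta)$-DP estimator there is a distribution satisfying the hypotheses of Theorem 3 on which, with probability more than $0.1$,
$$\|\hat\mu-\mu\|^2\ge c_0\tau\min\Big\{K,\frac{s\sqrt K}{n\epsilon}\Big\}.$$
Under the hypotheses of Theorem 4, the same holds with right side $c_k\min\{1,s/(n\epsilon)\}^{2-2/k}$.

**Remark 1.** The zero estimator has squared error at most $\tau K$. The term $s\log(ed/s)/n$, when at most one, is necessary even for Gaussian data without privacy [21]. Theorems 3 and 4 are therefore optimal up to logarithms whenever they beat the zero estimator. For constant $\kappa,r,\rho$, Theorem 1(2) and inequality (4) with $s_0=s$ and $a=1$ give expected squared error $O(\tau s\log(ed/s)/n)$. In that regime, privacy and heavy tails together cost only a constant factor.

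**Remark 2.** Theorem 5 uses the standard fingerprinting method, in the form of [17], with the padding idea of [24]. The case $K=1$ is due to Narayanan [24], and the case $K=s$ was proved for concentrated DP by Kamath et al. [18]. We include a short proof that covers all $K$.

The leading constant in (3) can be made close to one. This lets us place Algorithm 1 inside a contraction, following the scheme of [25]. Let $g(\beta;z)$ be an update direction computed from a record $z$.

**Assumption 2.** A known closed convex set $\mathcal B$ contains an $s$-sparse vector $\beta^*$. For known $\gamma\in(0,1]$ and $\tau$, every $\beta\in\mathcal B$ satisfies
$$\text{(a)}\ \ \|\beta+\mathbb Eg(\beta;z)-\beta^*\|\le(1-\gamma)\|\beta-\beta^*\|,\qquad\text{(b)}\ \ \mathbb E\,g(\beta;z)g(\beta;z)^\top\preceq\tau I.$$

Condition (a) holds for gradient descent on a smooth, strongly convex population risk with minimizer $\beta^*$. It is also the population contraction used for gradient EM in [25].

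---

**Algorithm 2: Private Sparse Iteration**

**Input:** records $z_1,\dots,z_n$, initial point $\beta^0\in\mathcal B$, number of steps $T\le n$.

1. Form $T$ disjoint batches of size $\lfloor n/T\rfloor$.
2. For $t=1,\dots,T$, run Algorithm 1 on the vectors $g(\beta^{t-1};z_i)$ of batch $t$. Use $c=\beta^{t-1}$, $\kappa=1$, $s_0=s$, $a=\gamma/2$, and $\Gamma$ from Theorem 1(1). Let $\beta^t$ be the projection of the output onto $\mathcal B$.
3. Return $\beta^T$.

---

**Theorem 6.** (i) Algorithm 2 is $(\epsilon,\delta)$-DP. Under Assumption 2,
$$\big(\mathbb E\|\beta^T-\beta^*\|^2\big)^{1/2}\le e^{-\gamma T/2}\|\beta^0-\beta^*\|+C\gamma^{-2}\sqrt{\tau T\Psi}.$$

(ii) Suppose that (a) holds on $\mathbb R^d$, that $\|\beta^*\|\le\varrho$, and that (b) is replaced by
$$\mathbb Egg^\top\preceq(\sigma^2+\nu\|\beta-\beta^*\|^2)I,$$
where $\varrho,\sigma>0$ and $\nu\ge1$ are known. For $\zeta\in(0,1)$, let $J=\lceil\log_2(2+\varrho\sqrt n/\sigma)\rceil$ and $\mathcal L=J\log(2J/\zeta)$. If $\nu\mathcal L\Psi\le c_0\gamma^5$, then a restarted version of Algorithm 2 is $(\epsilon,\delta)$-DP and satisfies, with probability at least $1-\zeta$,
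$$\|\hat\beta-\beta^*\|^2\le C\gamma^{-5}\sigma^2\mathcal L\Psi.$$

**Comparison with Earlier Results.** Hu et al. [16] obtain $\tilde O(s^{3/2}/(n\epsilon))$ from coordinate-wise moments. Theorem 5 with $K=s$ shows that this is tight under that assumption alone. Their approach gains nothing from bounded covariance, as the example in Section 4.1 shows. Theorem 3 improves the bound by a factor $\sqrt{s/K}$, up to logarithms.

Georgiev and Hopkins [14] work with pure DP. Their estimator with sample size nearly linear in $s$ takes exponential time, and their polynomial-time estimator uses about $s^2$ samples. They also give evidence that efficient private estimators must pay more when the failure probability is extremely small. Our results show that, under approximate DP, there is no polynomial gap at constant or inverse-polynomial failure probability. The efficient outlier-robust estimator of [6] uses about $s^2$ samples and coordinate-wise fourth moments. We need neither, but we do not claim robustness to a constant fraction of outliers.

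## 5 Implications for Specific Models

### 5.1 Sparse Mean with Unknown Location

Take $g(\beta;x)=x-\beta$. Then (a) holds with $\gamma=1$, and $\mathbb Egg^\top=\operatorname{Cov}(x)+(\mu-\beta)(\mu-\beta)^\top$. Theorem 6(ii) with $\nu=1$ gives the following.

**Corollary 1.** Suppose that $\operatorname{Cov}(x)\preceq\sigma^2I$, $\|\mu\|_0\le s$ and $\|\mu\|\le\varrho$. For $\alpha\in(0,1]$, a polynomial-time $(\epsilon,\delta)$-DP algorithm achieves $\|\hat\mu-\mu\|\le\alpha\sigma$ with probability at least $1-\zeta$ whenever
$$n\ge\frac{C\mathcal L\,s\log(ed/s)\log(1/\delta)}{\alpha^2\epsilon}.$$

### 5.2 Sparse Linear Regression

Let $y=\langle\beta^*,x\rangle+\xi$, where $\mathbb E\xi x=0$, $\|\beta^*\|_0\le s$ and $\|\beta^*\|\le\varrho$. The noise may be asymmetric and may depend on $x$. Assume, for some $\nu\ge1$ and all unit vectors $w$, that
$$\gamma I\preceq\mathbb Exx^\top\preceq I,\qquad\mathbb E\langle w,x\rangle^4\le\nu,\qquad\mathbb E\,\xi^2\langle w,x\rangle^2\le\sigma^2.\tag{5}$$

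**Theorem 7.** If $\nu\mathcal L\Psi\le c_0\gamma^5$, a polynomial-time $(\epsilon,\delta)$-DP algorithm achieves $\|\hat\beta-\beta^*\|^2\le C\gamma^{-5}\sigma^2\mathcal L\Psi$ with probability at least $1-\zeta$.

Conversely, let $\gamma\le1/2$, $\nu\ge3$, $\varrho\ge\sigma$ and $\delta\le\epsilon/\sqrt s$. Every $(\epsilon,\delta)$-DP estimator has squared error at least $c_0\sigma^2\min\{1,s/(n\epsilon)\}$ with probability more than $0.1$ on some such model.

For constant $\gamma$ and $\nu$, the rate is thus $\tilde\Theta(\sigma^2s/(n\epsilon))$. Under their moment conditions, Hu et al. [16] obtain $\tilde O(s^2/(n\epsilon))$ with their regression algorithm and $\tilde O(s^{3/2}/(n\epsilon))$ with their general one.

### 5.3 Orthogonal Series Regression

Let $f(z)=\mathbb E[y\mid z]$, and suppose that $\mathbb E[y^2\mid z]\le\tau$. Let $\varphi_1,\dots,\varphi_d$ be orthonormal under the law of $z$. The vector $x=(y\varphi_j(z))_{j\le d}$ has mean $\theta_j=\langle f,\varphi_j\rangle$ and satisfies $\mathbb E\langle w,x\rangle^2\le\tau\|w\|^2$. Inequality (4) with $\kappa=s_0=a=1$ therefore applies.

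**Corollary 2.** Let $f_d=\sum_{j\le d}\theta_j\varphi_j$. The estimator $\hat f=\sum_j\hat\theta_j\varphi_j$ is $(\epsilon,\delta)$-DP, and for some $\lambda^2\le C\tau\log(ed)\log(1/\delta)/(n\epsilon)$,
$$\mathbb E\|\hat f-f\|_{L^2}^2\le\|f-f_d\|_{L^2}^2+13\Big(\lambda^2+\sum_{j\le d}\min\{\theta_j^2,\lambda^2\}\Big).$$

The basis functions need not be bounded or localized.

## 6 Conclusion

We showed that private sparse estimation with heavy tails can be done at the optimal rate, up to logarithms, in linear time. The factor $\sqrt s$ lost by coordinate-wise truncation disappears under bounded covariance once each record pays only for its own entries on the selected coordinates. The results are theoretical, and the constants have not been optimized.

Two questions remain. First, for $\kappa=1$ our upper and lower bounds on the privacy term differ by $\log(ed/s)\log(1/\delta)$, and we do not know how much of this an efficient algorithm must pay. Second, Theorem 6 relies on contraction. It would be interesting to obtain a similar saving for convex losses over an $\ell_1$ ball.

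## Appendix A: Preliminaries

We use three known inequalities. The first two can be found in [12] and [9], respectively.

**Lemma 1 (Bernstein).** Let $Y_1,\dots,Y_n$ be i.i.d. with variance at most $v$ and $|Y_i-\mathbb EY_i|\le B$. Then
$$\Pr\Big(\Big|\frac1n\sum_iY_i-\mathbb EY_1\Big|>t\Big)\le2\exp\Big(-\frac{nt^2}{2v+2Bt/3}\Big).$$

**Lemma 2 (Doob).** A square-integrable martingale $(D_t)_{t\le N}$ satisfies $\mathbb E\max_tD_t^2\le4\mathbb ED_N^2$.

**Lemma 3 (Móricz [23]).** Let $k>2$. Suppose that random variables $Y_t$ and numbers $v_t$ satisfy $\mathbb E|\sum_{t\in I}Y_t|^k\le(\sum_{t\in I}v_t^2)^{k/2}$ for every interval $I\subseteq\{1,\dots,N\}$. Then
$$\mathbb E\max_I\Big|\sum_{t\in I}Y_t\Big|^k\le C_k\Big(\sum_tv_t^2\Big)^{k/2}.$$

## Appendix B: Omitted Proofs

### B.1 Privacy

The first lemma shows that a charge made only on hits also pays for rejections.

**Lemma 4.** Let $P$ and $Q$ be the laws of $y\mathbf 1\{|y|>\lambda\}$ for two Laplace variables $y$ of scale $b$ whose centers differ by $\alpha b$, where $\alpha\ge0$. Let $\Lambda=dP/dQ$. If $r\ge2$ and $r\alpha\le1/4$, then
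$$\mathbb E_Q\big[\Lambda^r\exp(-3r^2\alpha^2\mathbf 1\{\text{hit}\})\big]\le1.$$

*Proof.* We have $e^{-\alpha}\le\Lambda\le e^\alpha$. Let $p=Q(\text{hit})$ and $p'=P(\text{hit})$, so that $|p'-p|\le(e^\alpha-1)p$. On a rejection, $\Lambda$ equals $\Lambda_0=(1-p')/(1-p)$, and
$$(1-p)(\Lambda_0-1)^2=|p'-p|\,|\Lambda_0-1|\le p(e^\alpha-1)^2.$$
Hits contribute at most the same amount, so $\mathbb E_Q(\Lambda-1)^2\le2p(e^\alpha-1)^2$.

Taylor's theorem gives $\Lambda^r\le1+r(\Lambda-1)+\frac12r^2e^{r\alpha}(\Lambda-1)^2$. Since $\alpha\le1/8$, we have $e^\alpha-1\le1.07\alpha$. Hence
$$\mathbb E_Q\Lambda^r\le1+1.5\,pr^2\alpha^2.$$
Inserting the exponential factor lowers this expectation by at least $pe^{-1/4}(1-e^{-3r^2\alpha^2})$. Because $3r^2\alpha^2\le3/16$, that amount is at least $2pr^2\alpha^2$. ∎

The *transcript* of a pass consists of its coordinates $j_1,\dots,j_N$ and their outputs. For any $x\in\mathbb R^d$, let $A_t(x)=1$ if the sum of $\psi(x_j)^2$ over the hits before step $t$ is at most $R^2$, and let $A_t(x)=0$ otherwise. This depends only on $x$ and the earlier transcript, and it is nonincreasing in $t$. Every transcript satisfies
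$$\sum_{t\text{ hit}}A_t(x)\psi(x_{j_t})^2\le R^2+L^2\le2R^2.\tag{6}$$

**Lemma 5.** Let $R=\sqrt\kappa L$ and $nb\ge64L\Gamma$. Fix the order and all records of a pass except one. Let $P$ and $Q$ be the laws of the transcript when that record is $x$ and $x'$, respectively, and let $\Lambda=dP/dQ$. Define
$$\alpha_t=\frac2{nb}\big|A_t(x)\psi(x_{j_t})-A_t(x')\psi(x'_{j_t})\big|,\qquad\mathcal C=\sum_{t\text{ hit}}\alpha_t^2.$$
Then $\mathcal C\le\kappa/(128\Gamma^2)$ always, and $\mathbb E_Q[\Lambda^re^{-3r^2\mathcal C}]\le1$ for $2\le r\le4\Gamma$.

*Proof.* By (6), $\mathcal C\le32R^2/(nb)^2\le\kappa/(128\Gamma^2)$.

Given the earlier transcript, every other record has the same retirement status in both runs. The two centers at step $t$ therefore differ by $\alpha_tb$. The number $\alpha_t$ is determined by the earlier transcript, and $\alpha_t\le4L/(nb)\le1/(16\Gamma)$. The quantity $\Lambda^re^{-3r^2\mathcal C}$ is a product over steps, and by Lemma 4 each factor has conditional $Q$-expectation at most one. ∎

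**Proof of Theorem 1.** We may regard the order and the coins as part of the output. Given them, the passes are independent and only one contains the changed record. Lemma 5 gives
$$\mathbb E_Q\Lambda^r\le\exp\Big(\frac{r^2\kappa}{40\Gamma^2}\Big)\qquad\text{for }2\le r\le4\Gamma.$$
Part 2 follows because $r^2/(r-1)\le2r$.

For part 1, take $r=4\log(1/\delta)/\epsilon$, which lies in $[4,4\Gamma]$. Then $\mathbb E_Q\Lambda^r\le\delta^{-0.4}$ and $(r-1)\epsilon\ge3\log(1/\delta)$. Thus
$$P(\Lambda>e^\epsilon)\le e^{-(r-1)\epsilon}\,\mathbb E_Q\Lambda^r\le\delta,$$
which implies $(\epsilon,\delta)$-DP. ∎

### B.2 Accuracy

The next lemma is the only place where the random order is used.

**Lemma 6.** Let $1\le N\le\lceil d/2\rceil$. Suppose that $(j_t,v_t)_{t\le N}$ is adapted to a filtration $(\mathcal F_t)$, and that given $\mathcal F_{t-1}$ the index $j_t$ is uniform on $[d]\setminus\{j_1,\dots,j_{t-1}\}$. Let $x$ be independent of $\mathcal F_N$ and satisfy Assumption 1 with $\tau=1$. Then, with the maximum taken over intervals,
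$$M=\max_I\Big|\sum_{t\in I}v_tx_{j_t}\Big|\qquad\text{satisfies}\qquad\mathbb EM^2\le25\kappa\,\mathbb E\sum_tv_t^2.$$

*Proof.* Put $U=\mathbb E\sum_tv_t^2$, which we may assume finite, and $w_t=\mathbb E[v_t\mathbf e_{j_t}\mid\mathcal F_{t-1}]$. Each value of $j_t$ has conditional probability at most $1/(d-N+1)\le1/N$. Applying Cauchy–Schwarz in each coordinate gives $\|w_t\|^2\le\mathbb E[v_t^2\mid\mathcal F_{t-1}]/N$. Therefore
$$\mathbb E\Big(\sum_t|\langle w_t,x\rangle|\Big)^2\le N\kappa\sum_t\mathbb E\|w_t\|^2\le\kappa U.$$

Given $x$, the process $D_t=\sum_{t'\le t}\langle v_{t'}\mathbf e_{j_{t'}}-w_{t'},x\rangle$ is a martingale, and $\mathbb ED_N^2\le\sum_t\mathbb Ev_t^2x_{j_t}^2\le U$. Finally,
$$M\le2\max_t|D_t|+\sum_t|\langle w_t,x\rangle|.$$
Lemma 2 now gives $(\mathbb EM^2)^{1/2}\le4\sqrt U+\sqrt{\kappa U}\le5\sqrt{\kappa U}$. ∎

**Proof of Theorem 2.** By scaling, take $\tau=1$. Let $S$ be the support of $u$, let $s=|S|$, and let $H$ be the set of hits. Put
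$$v=\hat\theta-u,\qquad V=\mathbb E\|v\|^2<\infty,\qquad W=V+(s+s_0)\lambda^2.$$

*Step 1: a basic inequality.* Outside $S$, we have $|v_j|>\lambda$ on hits and $v_j=0$ on rejections. Inside $S$, we use $\lambda|v_j|\le v_j^2+\lambda^2$. It follows that
$$|H|\le s+\frac{\|v\|^2}{\lambda^2},\qquad\mathbb E|H|\le\frac W{\lambda^2},\qquad\mathbb E\|v\|_1\le\frac W\lambda.\tag{7}$$
Also, both $\sqrt{sV}$ and $\sqrt{s_0V}$ are at most $W/(2\lambda)$.

On a hit, $v_j=y_j-u_j$. On a rejection, $v_j=(y_j-u_j)-y_j$ with $|y_j|\le\lambda$. Hence
$$\|v\|^2\le\langle v,y-u\rangle+\lambda\sqrt s\,\|v\|.$$

Define $\tilde m$ like $m$, using the same active records, but with $x_{ij}$ in place of $\psi(x_{ij})$ for $j\in S$. Taking expectations,
$$V\le\big(\|\theta-u\|+\lambda\sqrt s\big)\sqrt V+\mathbb E\langle v,Z\rangle+\mathbb E\langle v,m-\tilde m\rangle+\mathbb E\langle v,\tilde m-\mu\rangle.\tag{8}$$
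We bound the last three terms.

*Step 2: the noise, and truncation on $S$.* We have $\sum_j\mathbb E(|Z_j|-b\ell)_+^2=2db^2e^{-\ell}\le s_0b^2$. Therefore
$$\mathbb E\langle v,Z\rangle\le b\ell\,\mathbb E\|v\|_1+b\sqrt{s_0V}\le\frac{2b\ell W}\lambda=\frac{128W}{\lambda L}.\tag{9}$$

Let $\iota=\max_j\mathbb E|\bar\psi(x_j)|$. By (1), $\iota\le1/(2L)$. For $j\in S$,
$$|m_j-\tilde m_j|\le\frac2n\sum_{i=1}^n|\bar\psi(x_{ij})|,$$
and the right side has second moment at most $4(\iota^2+1/n)$. Since $L^2\le n$,
$$\mathbb E\langle v,m-\tilde m\rangle\le2(\iota+n^{-1/2})\sqrt{sV}\le\frac{(\iota+n^{-1/2})W}\lambda\le\frac{2W}{\lambda L}.\tag{10}$$

*Step 3: isolating one record.* Fix a nonempty pass and write $v_t=v_{j_t}$. In Steps 3 to 6, $x$ denotes the first record and $x_j$ its $j$-th entry. Let $P$ and $Q$ be the joint laws of the data, the order, the other coins and this pass's transcript, given that the first record is, respectively is not, assigned to this pass.

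The unconditional law is $(P+Q)/2$. Under $Q$, the record $x$ is independent of the transcript. Let $V_Q=\mathbb E_Q\sum_tv_t^2$, and let $h_Q$ be the $Q$-expected number of hits in the pass. By (7),
$$V_Q\le2W,\qquad h_Q\le\frac{2W}{\lambda^2},\qquad\mathbb E_Q\sum_t|v_t|\le\frac{2W}\lambda.\tag{11}$$

Define
$$F=\sum_{t:\,j_t\notin S}v_tA_t(x)\bar\psi(x_{j_t}),\qquad G=\sum_tv_tA_t(x)x_{j_t}-F,\qquad G_0=\sum_tv_t\mu_{j_t}.$$
By symmetry among the records, $\mathbb E\sum_tv_t\tilde m_{j_t}=\mathbb E_PG$. The contribution of this pass to the last term of (8) is therefore
$$\mathbb E_PG-\tfrac12(\mathbb E_P+\mathbb E_Q)G_0=(\mathbb E_P-\mathbb E_Q)\big[G-\tfrac12G_0\big]+\mathbb E_Q[G-G_0].\tag{12}$$

*Step 4: $P$ is close to $Q$.* An absent record acts like the zero vector. We can thus apply Lemma 5 with $x'=0$ and $r=2$, conditionally on the data, the order and the other coins. It gives $\mathbb E_Q[\Lambda^2e^{-12\mathcal C}]\le1$ and $\mathcal C\le1/128$.

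Let $\chi^2=\mathbb E_Q(\Lambda-1)^2$, which is finite because $\Lambda$ is bounded. Using $\Lambda^2\le2+2(\Lambda-1)^2$,
$$\chi^2\le\mathbb E_Q\big[\Lambda^2(1-e^{-12\mathcal C})\big]\le12\,\mathbb E_Q[\Lambda^2\mathcal C]\le24\,\mathbb E_Q\mathcal C+\frac{24}{128}\chi^2.$$
Independence under $Q$ gives $\mathbb E_Q\mathcal C\le4h_Q/(nb)^2$. Hence
$$\chi\le\frac{11\sqrt{h_Q}}{nb}.\tag{13}$$

*Step 5: the first term of (12).* Lemma 6 applies under $Q$, with the filtration generated by the transcript. It gives $\mathbb E_QM^2\le25\kappa V_Q$. Since $A_t(x)$ is nonincreasing, $|\sum_tv_tA_t(x)x_{j_t}|\le M$.

Only hits contribute to $F$. By the last bound in (1), Cauchy–Schwarz and (6),
$$|F|\le\frac{4\sqrt2R}{3L}\Big(\sum_tv_t^2x_{j_t}^2\Big)^{1/2},\qquad\text{so}\qquad\mathbb E_QF^2\le4\kappa V_Q.$$
Moreover $\|\mu\|^2\le\kappa$, so $\mathbb E_QG_0^2\le\kappa V_Q$. Thus $G-\frac12G_0$ has $L^2(Q)$ norm at most $8\sqrt{\kappa V_Q}$. By Cauchy–Schwarz, (13), (11) and $nb\ge64\sqrt\kappa L$,
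$$(\mathbb E_P-\mathbb E_Q)\big[G-\tfrac12G_0\big]\le\frac{88\sqrt{\kappa V_Qh_Q}}{nb}\le\frac{176\sqrt\kappa\,W}{\lambda nb}\le\frac{3W}{\lambda L}.\tag{14}$$

*Step 6: the second term of (12).* Let $\mathcal R$ be the event that $A_t(x)=0$ for some $t$. On $\mathcal R$, the sum of $x_j^2$ over the hits exceeds $R^2$. Markov's inequality gives $Q(\mathcal R)\le h_Q/R^2$.

By independence, $\mathbb E_QG_0=\mathbb E_Q\sum_tv_tx_{j_t}$. The steps with $A_t(x)=0$ form an interval, so
$$\mathbb E_Q[G-G_0]\le\mathbb E_Q[\mathbf 1_{\mathcal R}M]+\iota\,\mathbb E_Q\sum_t|v_t|\le\frac{5\sqrt{\kappa V_Qh_Q}}R+\frac{2\iota W}\lambda\le\frac{11W}{\lambda L}.\tag{15}$$

*Step 7: conclusion.* Add (9), (10), and the bounds (14) and (15) for both passes. The last three terms of (8) total at most $158W/(\lambda L)\le aW/4$.

Let $B=\lambda\sqrt{s+s_0}$. If $V\le B^2$, then (3) holds. Otherwise $W\le2V$, and (8) gives
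$$(1-a/2)\sqrt V\le\|\theta-u\|+B.$$
Since $1/(1-a/2)\le1+a$, this proves (3).

For (4), take $u_j=\theta_j\mathbf 1\{|\theta_j|>\lambda\}$. By (3) and the triangle inequality, the root mean squared error is at most $3\|\theta-u\|+2B$. Its square is at most $13(\|\theta-u\|^2+B^2)$, which is the right side of (4). ∎

**Proof of Theorem 3.** If $\kappa\le s$, apply Theorem 1(1), inequality (4) with $s_0=s$ and $a=1$, and Markov's inequality.

If $\kappa>s$, run Algorithm 1 with $s$ in place of $\kappa$ and with $s_0=a=1$. Privacy follows from Theorem 1. Take $\tau=1$, and let $y_j^0$ be the value that $y_j$ would have if no record retired. Its error has three parts:

- The bias is at most $1/(2L)$.
- By Lemma 1 with $v=2$ and $B=3L$, the sampling error exceeds $300/L$ with probability at most $2e^{-149\ell}$.
- The Laplace noise exceeds $320/L$ in magnitude with probability $e^{-5\ell}$.

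So with probability at least $1-3d(ed)^{-5}>0.9$, we have $|y_j^0-\mu_j|\le\lambda$ for all $j$. On this event, induction along each pass shows that all hits lie in the support of $\mu$, that every charge is at most $sL^2=R^2$, and that no record retires. Hence $\|\hat\mu-\mu\|^2\le4s\lambda^2$. ∎

**Proof of Theorem 4.** Assumption 1 holds with $\tau=\kappa=1$. Use clipping for $\psi$, take $s_0=s$, and take $\Gamma$ from Theorem 1(1). For a large integer $C_2$, and then a large $C_1$, both depending only on $k$, set
$$\Upsilon^2=C_1\Big(\frac{s\ell}n+\Psi^{2-2/k}\Big),\quad\lambda=\frac\Upsilon{\sqrt s},\quad b=\frac\lambda{20\ell},\quad h=C_2s,\quad R=L=\sqrt h\,\Upsilon^{-1/(k-1)}.$$
Stop a pass after $h$ hits, and output zero on its remaining coordinates.

The condition $nb\ge64L\Gamma$ reads $\Upsilon^{k/(k-1)}\ge1280\sqrt{C_2}\,s\ell\Gamma/n$. It holds for large $C_1$, because $s\ell\Gamma/n\le2\Psi$. Stopping is post-processing, so the proof of Theorem 1 applies.

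Repeat the proof of Theorem 2 with $u=\mu$, defining $v_j=0$ on unvisited coordinates. Now
$$\iota\le L^{1-k}\le\frac\lambda{\sqrt{C_2}},\qquad n^{-1/2}\le\frac\lambda{\sqrt{C_1}},\qquad\lambda nb\ge\frac{C_1}{20},\qquad\frac{2b\ell}\lambda=\frac1{10}.$$
Use (9), (10), (14) and (15) in their forms before the parameters (2) are substituted. For large $C_1,C_2$, all terms other than $\mathbb E_Q[\mathbf 1_{\mathcal R}M]$ total at most $W/4$.

For the remaining term, condition on the transcript under $Q$. Minkowski's inequality bounds the $(k/2)$-th moment of $\sum_{t\text{ hit}}x_{j_t}^2$ by $h^{k/2}$. So $\mathcal R$ has conditional probability at most $(h/L^2)^{k/2}=\Upsilon^{k/(k-1)}$. Hölder's inequality and Lemma 3 then give $\mathbb E_Q[\mathbf 1_{\mathcal R}M]\le C_k\Upsilon\sqrt{V_Q}$.

Since $V_Q\le2V$, inequality (8) becomes $V\le C_k'\Upsilon\sqrt V+(V+2\Upsilon^2)/4$. Thus $V\le C_k''\Upsilon^2$, where $C_k''$ does not depend on $C_1$ or $C_2$. With probability at least $0.9$, we have $\|v\|^2\le10C_k''\Upsilon^2$. If $C_2>1+10C_k''$, then (7) gives $|H|<h$ on this event. Neither pass is stopped, so $v=\hat\mu-\mu$. ∎

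### B.3 Lower Bounds

**Lemma 7.** Let $1\le K\le s$, $\delta\le\epsilon/\sqrt s$, and $0<p\le\min\{1,s/(21n\epsilon\sqrt K)\}$. Suppose the records are $B_iz_i$, where $B_i\sim\mathrm{Bernoulli}(p)$ and $z_i\sim\mathcal N(\vartheta,I_s)$ are all independent. Put $\omega=\sqrt{K/s}$. For every $(\epsilon,\delta)$-DP estimator $\hat\vartheta$, there is $\vartheta\in[-\omega,\omega]^s$ with
$$\Pr\big(\|\hat\vartheta-\vartheta\|>\sqrt K/30\big)>0.1.$$

*Proof.* Suppose not. Project $\hat\vartheta$ onto the cube, and draw $\vartheta$ uniformly from the cube. Both vectors have norm at most $\sqrt K$, so
$$\mathbb E\langle\vartheta,\hat\vartheta\rangle\ge\frac K3-\frac K{30}-\frac{2K}{10}=\frac K{10}.$$
Define $T_i=B_i\sum_j(\omega^2-\vartheta_j^2)\,\hat\vartheta_j\,(z_{ij}-\vartheta_j)$. Differentiating the Gaussian density and then integrating by parts in $\vartheta_j$ gives
$$\sum_i\mathbb ET_i=\sum_j\mathbb E\Big[(\omega^2-\vartheta_j^2)\frac\partial{\partial\vartheta_j}\mathbb E_\vartheta\hat\vartheta_j\Big]=2\,\mathbb E\langle\vartheta,\hat\vartheta\rangle\ge\frac K5.$$

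Let $T_i'$ be the same expression with $\hat\vartheta$ computed after replacing record $i$ by zero. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le p\omega^2\sqrt K$. Both $|T_i|$ and $|T_i'|$ are at most $U_i=B_i\omega^2\sqrt K\|z_i-\vartheta\|$. Apply DP to the positive and negative parts, conditionally on $\vartheta$ and the data. This gives
$$\mathbb ET_i\le(e^\epsilon-1)\mathbb E|T_i'|+2\delta\,\mathbb EU_i\le p\omega^2\sqrt K\,(2\epsilon+2\delta\sqrt s)\le\frac{4p\epsilon K^{3/2}}s.$$
Summing over $i$ yields $K/5\le4K/21$, a contradiction. ∎

**Proof of Theorem 5.** Take the largest $p$ allowed in Lemma 7, and let $x=\sqrt{\tau/(2p)}\,Bz$, padded with zeros. Then $\mathbb Ex_j^2\le\tau$ and $\mathbb Exx^\top\preceq\frac\tau2(1+K)I\preceq\kappa\tau I$. The mean is $\sqrt{\tau p/2}\,\vartheta$. Lemma 7 forces squared error at least $\tau pK/1800$ with probability more than $0.1$.

For $k$-th moments, take $K=1$ and $x=p^{-1/k}Bz/(1+\sqrt k)$. The moment condition holds because a standard Gaussian has $L^k$ norm at most $\sqrt k$. The mean is $p^{1-1/k}\vartheta/(1+\sqrt k)$, and Lemma 7 gives the claim. ∎

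### B.4 Iterations and Regression

**Proof of Theorem 6.** Each record enters one call of Algorithm 1, and later calls depend on it only through that call's output. Privacy in both parts follows from Theorem 1.

(i) Let $E_t=(\mathbb E\|\beta^t-\beta^*\|^2)^{1/2}$. Apply (3) conditionally on $\beta^{t-1}$, with $u=\beta^*$. Projection does not increase the distance to $\beta^*$, so
$$E_t\le(1+\gamma/2)\big((1-\gamma)E_{t-1}+\lambda\sqrt{2s}\big)\le(1-\gamma/2)E_{t-1}+3\lambda\sqrt s.$$
Here $\lambda\sqrt s\le C\gamma^{-1}\sqrt{\tau T\Psi}$. Summing the geometric series proves (i).

(ii) Use $J$ epochs. Each consists of $N_0=\lceil8\log(2J/\zeta)\rceil$ runs of Algorithm 2 with $T=\lceil8/\gamma\rceil$, and all runs use disjoint data. An epoch starts from a center $\bar\beta$ and a radius $\bar\varrho$, initially $0$ and $\varrho$. Its runs use $\beta^0=\bar\beta$, the ball $\mathcal B$ of radius $\bar\varrho$ about $\bar\beta$, and $\tau=\sigma^2+4\nu\bar\varrho^2$.

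Put $\eta=C\gamma^{-2}\sqrt{JN_0T\Psi}$. For small $c_0$, the hypothesis gives $\eta\sqrt\nu\le1/32$. If $\beta^*\in\mathcal B$, then by (i) each run has root mean squared error at most
$$e^{-4}\bar\varrho+\eta(\sigma+2\sqrt\nu\,\bar\varrho)\le\frac{\bar\varrho}{12}+\eta\sigma=:D.$$
By the inequalities of Markov and Hoeffding, more than half of the outputs are within $2D$ of $\beta^*$, except with probability $e^{-N_0/8}\le\zeta/J$.

As the next center, choose the output that is the center of the smallest ball containing more than half of the outputs. That ball has radius at most $4D$ and contains an output within $2D$ of $\beta^*$. The new center is therefore within $6D=\bar\varrho/2+6\eta\sigma$ of $\beta^*$, and we take this as the next radius.

After $J$ epochs, with probability at least $1-\zeta$, the error is at most $2^{-J}\varrho+12\eta\sigma\le13\eta\sigma$. Finally, $\eta^2\le C\gamma^{-5}\mathcal L\Psi$. ∎

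**Proof of Theorem 7.** Take $g(\beta;x,y)=x(y-\langle x,\beta\rangle)$. Then
$$\beta+\mathbb Eg-\beta^*=(I-\mathbb Exx^\top)(\beta-\beta^*),$$
so (a) holds on $\mathbb R^d$. By (5) and Cauchy–Schwarz, $\mathbb E\langle w,g\rangle^2\le2\sigma^2+2\nu\|\beta-\beta^*\|^2$ for unit $w$. Theorem 6(ii) gives the upper bound.

For the lower bound, use Lemma 7 with $K=1$ and $p=\min\{1/100,s/(21n\epsilon)\}$. Map a nonzero record $z$ to $(x,y)=(z/\sqrt2,\,p^{-1/2})$. Map a zero record to $(z'/\sqrt2,\,0)$, with a fresh $z'\sim\mathcal N(0,I_s)$. Fill the other $d-s$ covariates with independent $\mathcal N(0,1/2)$ variables. This mapping acts on each record separately, so it preserves privacy.

We have
$$\mathbb Exx^\top=\tfrac12(I+p\vartheta\vartheta^\top),\qquad\beta^*=\frac{\sqrt{2p}\,\vartheta}{1+p\|\vartheta\|^2}.$$
For unit $w$, we also have $\mathbb E\langle w,x\rangle^4\le5/2$ and $\mathbb Ey^2\langle w,x\rangle^2\le1$. Hence (5) holds with $\gamma=1/2$, $\nu=3$ and $\sigma^2=3$.

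Since $\|\beta^*/\sqrt{2p}-\vartheta\|\le p\le1/100$, Lemma 7 forces $\|\hat\beta-\beta^*\|\ge\sqrt{2p}\,(1/30-1/100)$ with probability more than $0.1$. Rescaling $y$ gives the claim for general $\sigma$. ∎
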